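\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Elow}{\mathcal{E}_{\mathrm{low}}}
\newcommand{\Etop}{\mathcal{E}_{\mathrm{top}}}
\newcommand{\Ln}{\mathcal{L}^{(n)}}
\newcommand{\hl}{\hat\lambda}
\newcommand{\tw}{\tilde\omega}

\title{A short analysis of the spectral symbol bound for the relative eigenvalue error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a Sturm--Liouville operator be discretized by matrices with spectral symbol $\omega$. A theorem of Bianchi (2019) bounds the largest relative eigenvalue error from below in terms of the monotone rearrangement of $\omega$, and asserts that the bound is attained when there are no outliers.

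We prove the bound in a few lines, directly from the definition of the symbol and Weyl's law, with no regularity assumption on $\omega$.

On the other hand, we show that the assertion of equality is false as stated. The same short argument gives the necessary and sufficient condition for it to hold. The condition is satisfied by isogeometric Galerkin methods and by three-point finite differences.
\end{abstract}

\section{Introduction}

Our model is the regular Sturm--Liouville problem
\begin{equation}\label{eq:SL}
\begin{cases}
-(pu')'+qu=\lambda wu & \text{in }(a,b),\\
\text{separated boundary conditions},
\end{cases}
\end{equation}
whose eigenvalues satisfy $\lambda_k\sim\kappa k^2$ for a constant $\kappa>0$. A matrix method replaces \eqref{eq:SL} by an $n\times n$ matrix $\Ln$ with eigenvalues $\lambda_k^{(n)}$. Its accuracy over the whole spectrum is measured by
\[
\E_n:=\max_{1\le k\le n}e_k^{(n)},\qquad e_k^{(n)}:=\left|\frac{\lambda_k^{(n)}}{\lambda_k}-1\right|.
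\]
For many methods the matrices $(n+1)^{-2}\Ln$ have a spectral symbol $\omega$, which the theory of Generalized Locally Toeplitz sequences computes \cite{GS17}. Let $\tw$ be its monotone rearrangement, and put
\[
S:=\sup_{0<x\le1}\left|\frac{\tw(x)}{\kappa x^2}-1\right|.
\]
The main result of Bianchi \cite[Theorem 5.1.1]{B19} assumes that
\begin{itemize}
\item[(a)] $\lambda_k^{(n)}\to\lambda_k$ for each fixed $k$;
\item[(b)] the $\lambda_k^{(n)}$ are real;
\item[(c)] $(n+1)^{-2}\Ln$ has a real, essentially bounded symbol $\omega$;
\item[(d)] $\tw$ is piecewise Lipschitz.
\end{itemize}
It makes two assertions: that $\lim\E_n\ge S$, and that $\lim\E_n=S$ if there are no outliers for large $n$.

The proof in \cite{B19} treats the inequality. It uses a theorem on spectral attraction, a discrete Weyl law drawn from the theory of uniform distribution, and a reordering of the eigenvalues by their distance from a point. The later treatment \cite[Theorems 3.1 and 3.2]{B20} uses vague convergence and P\'olya's theorem, for symbols whose level sets are null. One can also deduce the inequality from the classical convergence of quantile functions \cite[Lemma 21.2]{vdV}. Uniform versions of that result for eigenvalues, with connected essential range, are due to Bogoya, B\"ottcher, Grudsky and Maximenko \cite{BBGM,BBM}, and were extended in \cite{BEG}. On that route one passes from test functions to distribution functions, then to quantiles at their points of continuity, and finally recovers the jumps and the endpoint.

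The proof below needs the convergence of neither distribution functions nor quantiles. It rests on one remark: a test function supported to the right of the $k$-th eigenvalue vanishes at the first $k$ eigenvalues. Together with its mirror image, this gives both the lower and the upper bound on $\E_n$, and jumps need no separate treatment. The remark itself is classical. It is the open-set half of the portmanteau lemma \cite[Lemma 2.2]{vdV}, and Lemma~\ref{lem} is a one-sided form of quantile convergence. The choice of indices $k\approx nx$, compared through Weyl's law, comes from \cite{B19}.

We obtain the first assertion in full, without (a), (d) or the boundedness of $\omega$. The second assertion cannot be proved as stated, because it is false, and we replace it by an exact formula. We have not found the counterexample or the formula in the literature.

The material is arranged as follows.
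\begin{itemize}
\item Sections~\ref{sec:model} and~\ref{sec:symbol} recall Weyl's law and the definitions.
\item Section~\ref{sec:example} gives a Galerkin method that satisfies (a)--(d), has no outliers, and has $S=0$ but $\E_n=3$.
\item Section~\ref{sec:theory} contains the main theorem and its complete proof.
\item Appendix~\ref{app} checks the condition for equality on two standard families of schemes. The main proof does not depend on it.
\end{itemize}

\subsection{About the notation}
Eigenvalues are listed in nondecreasing order, with multiplicity, and $\hl_k^{(n)}:=(n+1)^{-2}\lambda_k^{(n)}$. The letter $\mu$ denotes Lebesgue measure on $D=[a,b]\times[0,\pi]$, normalized so that $\mu(D)=1$. The letter $c$ denotes constants independent of $k$ and $n$.

Errors and their suprema take values in $[0,\infty]$. In \cite{B19}, $S$ is written as a maximum over $[0,1]$. The quotient is undefined at $0$, and giving it its limiting value there does not change the supremum.

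\section{The model equation}\label{sec:model}

As in \cite{B19}, we take $p,w\in C^1([a,b])$ positive, $pw\in C^2([a,b])$ and $q\in C([a,b])$ real. The boundary conditions are
\[
\sigma_1u(a)-\sigma_2p(a)u'(a)=0,\qquad \zeta_1u(b)+\zeta_2p(b)u'(b)=0,
\]
with nonzero real pairs $(\sigma_1,\sigma_2)$ and $(\zeta_1,\zeta_2)$. The only fact about \eqref{eq:SL} used in the main proof is the classical Weyl law \cite[Chapter 4]{Z}: the eigenvalues are real, and
\[
\lim_{k\to\infty}\frac{\lambda_k}{k^2}=\kappa:=\frac{\pi^2}{B^2},\qquad B:=\int_a^b\sqrt{w/p}\,dx .
\]
In particular,
\begin{equation}\label{eq:weyl}
\frac kn\to x>0\quad\Longrightarrow\quad\frac{\lambda_k}{(n+1)^2}\to\kappa x^2 .
\end{equation}
The relative error presupposes $\lambda_k\ne0$. If an eigenvalue vanishes, its index may be left out of the maxima without affecting the proofs.

\section{Spectral symbol and monotone rearrangement}\label{sec:symbol}

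From now on the $\lambda_k^{(n)}$ are real and $\omega:D\to\R$ is measurable.

\begin{definition}[Spectral symbol]
The function $\omega$ is a \emph{spectral symbol} of $(n+1)^{-2}\Ln$ if
\begin{equation}\label{eq:symbol}
\lim_{n\to\infty}\frac1n\sum_{j=1}^nF\big(\hl_j^{(n)}\big)=\int_DF(\omega)\,d\mu
\qquad\text{for all }F\in C_c(\R).
\end{equation}
\end{definition}

\begin{definition}[Monotone rearrangement]
For $0<x\le1$,
\begin{equation}\label{eq:rearr}
\tw(x):=\inf\big\{s\in\R:\ \mu\{\omega\le s\}\ge x\big\},\qquad \inf\emptyset:=+\infty .
\end{equation}
\end{definition}

\begin{definition}[Outliers]
A weighted eigenvalue $\hl_k^{(n)}$ is an \emph{outlier} if it lies outside the essential range of $\omega$.
\end{definition}

Since $\tw(1)$ is the essential supremum of $\omega$, every $\hl_k^{(n)}$ that is not an outlier is at most $\tw(1)$. The condition on outliers displayed in \cite[Theorem 5.1.1]{B19} omits the weight $(n+1)^{-2}$. The weight is clearly intended, since otherwise the condition would contradict (a) and (c).

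\begin{definition}[Low-frequency error]
\[
\Elow:=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \max_{k\le\delta n}e_k^{(n)} .
\]
\end{definition}
The condition $\Elow=0$ is a uniform version of (a). It covers all indices $k=o(n)$, and not only the fixed ones.

\section{Application to the Dirichlet Laplacian}\label{sec:example}

Hypothesis (a) controls bounded indices, and the symbol controls indices proportional to $n$. Neither says anything about $k\approx\sqrt n$.

\begin{proposition}\label{prop:counter}
For $-u''=\lambda u$ on $(0,1)$ with $u(0)=u(1)=0$, there is a conforming Galerkin method that satisfies \textup{(a)--(d)}, has no outliers, and has $S=0$ and $\E_n=3$ for all $n\ge9$.
\end{proposition}

\begin{proof}
Here $\lambda_k=\pi^2k^2$ and $\kappa=\pi^2$. Put $m=\lfloor\sqrt n\rfloor$, so that $3m\le n$, and for $1\le k\le n$ define
\[
\nu_k:=\begin{cases}(k+3m)/2&\text{if }m\le k\le3m,\\ k&\text{otherwise.}\end{cases}
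\]
These numbers increase strictly and satisfy $k\le\nu_k\le n$. We can therefore choose $\beta_k$ with $k^2\cos^2\beta_k+(n+k)^2\sin^2\beta_k=\nu_k^2$. Take the basis functions
\[
\sqrt2\,\big(\cos\beta_k\,\sin(k\pi x)+\sin\beta_k\,\sin((n+k)\pi x)\big),\qquad k=1,\dots,n .
\]
The mass matrix is the identity and the stiffness matrix is $\operatorname{diag}(\pi^2\nu_k^2)$. Hence $\lambda_k^{(n)}=\pi^2\nu_k^2$.

Condition (b) is clear, and (a) holds because $\lambda_k^{(n)}=\lambda_k$ as soon as $m>k$. Apart from at most $2m+1=o(n)$ terms, the sum in \eqref{eq:symbol} is a Riemann sum for $\int_0^1F(\pi^2x^2)\,dx$. So $\omega(x,\theta)=\theta^2$ is a symbol and $\tw(x)=\pi^2x^2$. This gives (c), (d) and $S=0$. Every $\hl_k^{(n)}$ lies in the essential range $[0,\pi^2]$.

Finally, $1\le\nu_k/k\le2$ for all $k$, and $\nu_m/m=2$. Thus $\E_n=3$.
\end{proof}

If we take $\nu_k=k$ for odd $n$ instead, the hypotheses still hold and $\E_n$ alternates between $0$ and $3$. So $\lim\E_n$ need not exist, and the inequality has to be stated with $\liminf$.

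The example also contradicts the case of equality in Theorem 3.2 of the arXiv text \cite{B20}, applied with the comparison matrices $(n+1)^{-2}\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The additional term in that theorem involves only fixed indices, and it vanishes here.

\section{Theoretical results}\label{sec:theory}

\subsection{The main theorem and its proof}

\begin{lemma}\label{lem}
Assume \eqref{eq:symbol}. Let $k=k(n)$ be such that, along a subsequence, $k/n\to x\in(0,1]$ and $\hl_k^{(n)}\to t\in[-\infty,\infty]$. Then
\[
\tw(x)\le t,\qquad\text{and}\qquad t\le\tw(y)\quad\text{whenever }x<y\le1 .
\]
\end{lemma}

\begin{proof}
Let $F$ be continuous, with $0\le F\le1$ and compact support in $(t,\infty)$. Far along the subsequence, $F$ vanishes at $\hl_1^{(n)},\dots,\hl_k^{(n)}$, so \eqref{eq:symbol} gives $\int F(\omega)\,d\mu\le1-x$. Let $F$ increase to the indicator of $(t,\infty)$, and argue in the same way on $(-\infty,t)$. We get
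\[
\mu\{\omega>t\}\le1-x,\qquad \mu\{\omega<t\}\le x .
\]
By \eqref{eq:rearr}, the first inequality gives $\tw(x)\le t$. The second shows that $\mu\{\omega\le s\}<y$ for all $s<t$, which gives $\tw(y)\ge t$.
\end{proof}

\begin{theorem}\label{thm}
Let $\Ln$ have real eigenvalues, and let $(n+1)^{-2}\Ln$ have a real spectral symbol $\omega$. Then
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\E_n\ge S .
\end{equation}
If moreover there are no outliers for large $n$, then
\begin{equation}\label{eq:exact}
\limsup_{n\to\infty}\E_n=\max\{S,\Elow\}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Proof of \eqref{eq:lower}.} We may assume that $E:=\liminf\E_n$ is finite. Fix $x\in(0,1]$, put $k=\lceil nx\rceil$, and pass to a subsequence along which $\E_n\to E$ and $\hl_k^{(n)}\to t\in[-\infty,\infty]$. By \eqref{eq:weyl}, $|t/(\kappa x^2)-1|\le E$. The lemma now gives
\[
\tw(x)\le(1+E)\kappa x^2,\qquad \tw(y)\ge(1-E)\kappa x^2\quad(x<y\le1).
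\]
These inequalities hold for every $x$. Letting $x\uparrow y$ in the second one, we obtain $S\le E$.

\emph{Proof of \eqref{eq:exact}.} The inequality $\ge$ follows from \eqref{eq:lower} and the definition of $\Elow$. For the converse we may assume $S<\infty$. Choose $k=k(n)$ with $e_k^{(n)}=\E_n$, and pass to a subsequence along which
\[
\E_n\to E':=\limsup\E_n,\qquad k/n\to x\in[0,1],\qquad\hl_k^{(n)}\to t\in[-\infty,\infty].
\]
If $x=0$, then $E'\le\Elow$. If $x>0$, then $E'=|t/(\kappa x^2)-1|$ by \eqref{eq:weyl}, and it suffices to show that
\begin{equation}\label{eq:sandwich}
(1-S)\kappa x^2\le t\le(1+S)\kappa x^2 .
\end{equation}
The left inequality follows from $\tw(x)\le t$. For $x<1$, the right one follows from $t\le\tw(y)\le(1+S)\kappa y^2$ by letting $y\downarrow x$. For $x=1$, the absence of outliers gives $t\le\tw(1)\le(1+S)\kappa$.
\end{proof}

\begin{corollary}\label{cor}
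Under the hypotheses of Theorem~\ref{thm}, and with no outliers for large $n$, we have $\lim\E_n=S$ if and only if $\Elow\le S$.
\end{corollary}

\begin{proof}
Combine \eqref{eq:lower} and \eqref{eq:exact}.
\end{proof}

In particular, the equality of \cite{B19} becomes true when (a) is strengthened to $\Elow=0$. The next proposition shows that this costs nothing for the following schemes studied in \cite{B19}.

\begin{proposition}\label{prop:schemes}
Assume Dirichlet conditions and $q\ge0$, and let $\tau$ be a $C^1$ diffeomorphism of $[a,b]$ that fixes the endpoints. Then $\Elow=0$ for
\begin{itemize}
\item[(i)] the isogeometric Galerkin method with geometry map $\tau$ and $C^{\eta-1}$ splines of any fixed degree $\eta\ge1$ on uniform knots;
\item[(ii)] three-point finite differences on the image under $\tau$ of a uniform grid.
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
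\end{proof}

We do not verify the condition for finite differences with wider stencils.

\subsection{Further generalizations}

Outliers add only one term to \eqref{eq:exact}. Put $\Etop:=\limsup_ne_n^{(n)}$. Under the hypotheses of \eqref{eq:lower} alone,
\begin{equation}\label{eq:three}
\limsup_{n\to\infty}\E_n=\max\{S,\Elow,\Etop\}.
\end{equation}
The inequality $\ge$ is clear. In the proof of $\le$, the absence of outliers was used only for the right side of \eqref{eq:sandwich} at $x=1$. There we can use $t\le\limsup\hl_n^{(n)}\le(1+\Etop)\kappa$ instead.

The proofs also apply word for word to any operator with eigenvalues $\lambda_k\sim\kappa k^\gamma$, where $\kappa,\gamma>0$, and to any domain $D$ of finite positive measure. One weights the matrix of order $n$ by $(n+1)^{-\gamma}$ and replaces $x^2$ by $x^\gamma$.

\section{Conclusions}

The lower bound of \cite{B19} follows from the definition of the symbol, the ordering of the eigenvalues and Weyl's law. The symbol alone gives no matching upper bound, even without outliers, because it does not see the indices $k=o(n)$. By \eqref{eq:three}, a method approximates the whole spectrum with uniformly vanishing relative error exactly when $\tw(x)=\kappa x^2$ on $(0,1]$ and $\Elow=\Etop=0$.

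\appendix
\section{Proof of Proposition \ref{prop:schemes}}\label{app}

On $H_0^1(a,b)$ put
\[
\mathfrak a(v)=\int_a^b(pv'^2+qv^2),\qquad \mathfrak m(v)=\int_a^bwv^2 .
\]
We write $\|\cdot\|$ for the $L^2$ norm. By the min--max principle, $0<\lambda_k\le ck^2$.

\medskip\noindent\emph{Step 1: spline Galerkin methods.}
This is the classical Rayleigh--Ritz estimate \cite[Chapter 6]{SF}. It needs only that $p$ be $C^1$ and that $q,w$ be continuous.

Let $V_n\subset H_0^1$ consist of the $C^{\eta-1}$ splines of degree $\eta$ that vanish at $a$ and $b$, on a mesh of size $h\le c/n$, with $\dim V_n=n$. Let $\rho_1\le\dots\le\rho_n$ be the Galerkin eigenvalues. Let $P$ be the $L^2$ projection onto the maximally smooth splines of degree $\eta-1$ on the same mesh. By \cite[Theorem 1]{SMS},
\[
\|g-Pg\|\le(h/\pi)\|g'\|\qquad\text{for all }g\in H^1 .
\]
For $u\in H^2\cap H_0^1$, put $v(x)=\int_a^xPu'$. Since $P$ preserves integrals, $v\in V_n$. Moreover $\|(u-v)'\|\le cn^{-1}\|u''\|$.

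For $f\in L^2$, let $Tf$ solve $-(pu')'+qu=wf$ with Dirichlet conditions, and let $T_nf\in V_n$ be its Galerkin approximation. The equation gives $\|(Tf)''\|\le c\|f\|$. By Galerkin orthogonality,
\[
0\le\int_a^bwf\,(T-T_n)f=\min_{v\in V_n}\mathfrak a(Tf-v)\le cn^{-2}\,\mathfrak m(f).
\]
The operators $T$ and $T_n$ are compact and self-adjoint in $L^2(w\,dx)$, with positive eigenvalues $1/\lambda_k$ and $1/\rho_k$. The min--max principle gives $0\le1/\lambda_k-1/\rho_k\le cn^{-2}$. Therefore
\begin{equation}\label{eq:ritz}
|\lambda_k/\rho_k-1|\le c(k/n)^2\qquad(1\le k\le n),
\end{equation}
and $\Elow=0$ for this method.

\medskip\noindent\emph{Step 2: the geometry map.}
After the change of variable $\tau$, method (i) is the method of Step 1 with coefficients
\[
(p\circ\tau)/\tau',\qquad (q\circ\tau)\tau',\qquad (w\circ\tau)\tau' .
\]
The first of these may be merely continuous. Given $\varepsilon\in(0,1)$, choose $\bar p\in C^1$ with $(1-\varepsilon)\bar p\le(p\circ\tau)/\tau'\le(1+\varepsilon)\bar p$. By min--max, every exact or discrete eigenvalue differs from its counterpart for $\bar p$ by a factor in $[1-\varepsilon,1+\varepsilon]$. Step 1 then yields $\Elow\le2\varepsilon/(1-\varepsilon)$, and $\varepsilon$ is arbitrary.

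\medskip\noindent\emph{Step 3: finite differences.}
Let $a=\xi_0<\dots<\xi_{n+1}=b$ be the grid, with $h_j=\xi_{j+1}-\xi_j\le c/n$. Write $p_{j+1/2}$ for the value of $p$ at the midpoint of $[\xi_j,\xi_{j+1}]$. The scheme is
\[
\frac{2}{h_{j-1}+h_j}\left(p_{j-1/2}\frac{v_j-v_{j-1}}{h_{j-1}}-p_{j+1/2}\frac{v_{j+1}-v_j}{h_j}\right)+q(\xi_j)v_j=\lambda w(\xi_j)v_j ,
\]
with $v_0=v_{n+1}=0$.

Identify $(v_j)$ with its piecewise linear interpolant $v$. The eigenvalues of the scheme are the min--max values of $\mathfrak a_n/\mathfrak m_n$, where $\mathfrak a_n$ and $\mathfrak m_n$ arise from $\mathfrak a$ and $\mathfrak m$ by the midpoint rule in the $p$ term and the trapezoidal rule in the other two. On each cell,
\[
\frac{h_j}2\big(v_j^2+v_{j+1}^2\big)=\int_{\xi_j}^{\xi_{j+1}}v^2+\frac{h_j^2}6\int_{\xi_j}^{\xi_{j+1}}v'^2 .
\]
The uniform continuity of $p,q,w$ and Poincar\'e's inequality therefore give, uniformly in $v$,
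\[
\mathfrak a_n=(1+o(1))\,\mathfrak a,\qquad \mathfrak m_n=(1+o(1))\,\mathfrak m+O(n^{-2})\,\mathfrak a .
\]
Applying min--max to $\mathfrak m_n/\mathfrak a_n$, we find
\[
1/\lambda_k^{(n)}=(1+o(1))/\rho_k+O(n^{-2})
\]
uniformly in $k$, where the $\rho_k$ are those of Step 1 with $\eta=1$. By \eqref{eq:ritz}, $\lambda_k/\lambda_k^{(n)}=1+o(1)+O(k^2/n^2)$ uniformly in $k$. Hence $\Elow=0$. \qed

\end{document}
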